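# Sharp Horizon-Free Alignment Between Supervised and Self-Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised contrastive learning (CL) has a close supervised relative, negatives-only supervised contrastive learning (NSCL). Luthra, Mishra and Galanti proved that under shared randomness the two objectives produce nearby similarity matrices. Their bound grows exponentially with the length of training, which leaves a question open: *how far apart can the two runs actually drift?*

We determine the answer for their similarity-descent dynamics, with entries kept in $[-1,1]$. With $C$ classes, batch size $B$ and temperature $\tau\le1$, the worst root-mean-square gap over an **infinite** training run has order
$$\frac1{\sqrt C}+\tau\log\Bigl(1+\frac{e^{2/\tau}}{B}\Bigr).$$
The upper bound holds for every initialization and every schedule below a fixed step-size threshold. A lower bound matches it up to a constant when $B$ is polynomially smaller than the dataset. We also prove a finite-horizon bound without exponential growth, valid for arbitrary step sizes and convex constraints, and we derive stronger guarantees for CKA and RSA.

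## 1 Introduction

Contrastive methods train an encoder to match two views of one input and to separate views of different inputs (van den Oord et al., 2018; Chen et al., 2020). They use no labels, yet their features reflect class structure. One explanation is that the CL loss is within $O(1/C)$ of the NSCL loss, which deletes same-class samples from the denominator (Luthra, Yang and Galanti, 2025).

Luthra, Mishra and Galanti (2025), henceforth LMG, carried this comparison from losses to trajectories. They run stochastic gradient descent on the similarity matrix under both losses, with the same initialization and batches. Their Theorem 1 states that, with probability at least $1-\delta$,
$$\|\Sigma_T^{\rm CL}-\Sigma_T^{\rm NSCL}\|_F\le \exp\Bigl(\frac{S_1}{2\tau^2B}\Bigr)\frac{S_1}{\tau\sqrt B}\cdot\frac{2e^{2/\tau}\theta}{1-\theta},\qquad \theta=\frac1C+\sqrt{\frac{\log(TB/\delta)}{2B}},\tag{1}$$
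where $S_1=\sum_{t<T}\eta_t$ is the total step size. They point out that (1) can become vacuous after a few epochs. A standard convexity argument removes the exponential, but what remains still diverges with $S_1$.

> ***Do CL and NSCL stay close however long they are trained, and what sets the size of the gap?***

**Our contributions.**

- **A horizon-free bound.** We bound the drift at all times simultaneously, with no dependence on $T$ or $S_1$ (Thm. 1). The class term is $C^{-1/2}$ at every temperature, with no factor $e^{2/\tau}$.
- **A matching lower bound.** The dependence on $C$, $B$ and $\tau$ is optimal (Thm. 2). In particular, worst-case alignment has a threshold at $\tau\log B=2$.
- **Finite horizons and other constraints.** For arbitrary step sizes, we remove the exponential from (1) and shrink its prefactor (Thm. 3). This result also covers descent over true Gram matrices. App. A gives a time-averaged bound for affine parameterizations.
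- **Alignment metrics.** The CKA and RSA guarantees become quadratic in the relative drift, rather than linear (Cor. 1).

## 2 Related Work

The effect of same-class negatives on contrastive objectives has been studied since Arora et al. (2019). Chuang et al. (2020) correct for them, and Luthra, Yang and Galanti (2025) bound the loss gap caused by deleting them. Recent work also treats few-shot transfer (Luthra, Salunkhe and Galanti, 2026) and large-batch limits of InfoNCE (Cai et al., 2026). To our knowledge, (1) is the best previous bound on the distance between the CL and NSCL similarity trajectories. We take the model and the passage from drift to CKA and RSA from LMG.

Yeh et al. (2022) observed that keeping the positive in the InfoNCE denominator scales down the gradient, and proposed the decoupled loss (DCL) to avoid this. The second term of our rate is the cumulative effect of that mechanism.

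Several of our tools are classical. Hardt et al. (2016) compare SGD trajectories using nonexpansiveness, and Bassily et al. (2020) use a recursion for squared distances. Thm. 3 adapts both arguments. Bounds of that kind grow with the horizon. Thm. 1 relies instead on the link between order preservation and $\ell_1$ contraction (Crandall and Tartar, 1980), together with a potential that we analyze through the three-point identity of Chen and Teboulle (1993).

## 3 Problem Setup

The dataset has $N$ samples in $C\ge2$ classes of equal size. Every sample has the same finite number of views, which inherit its label. The views form the reference set $V$, and $M=|V|$. The upper bounds use only that each class has at most $N/C$ samples, for a real number $C\ge2$.

A batch consists of $B\ge2$ independent *slots* $(a_s,b_s)$. Each slot is drawn by choosing a sample uniformly and then choosing two of its views from an arbitrary law. We call $a_s$ the *anchor*. Batches are independent across steps.

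The *keys* of slot $s$ form the list $D_s$ consisting of $b_s$ and all $a_r,b_r$ with $r\ne s$. The sublist $D_s^-$ keeps the keys whose label differs from that of $a_s$. For $\Sigma\in\mathbb R^{V\times V}$,
$$\bar\ell^{\rm CL}(\Sigma)=\frac1B\sum_{s=1}^B\Bigl[\log\sum_{k\in D_s}e^{\Sigma(a_s,k)/\tau}-\frac{\Sigma(a_s,b_s)}\tau\Bigr].$$
The loss $\bar\ell^{\rm NSCL}$ uses $D_s^-$ in place of $D_s$. If $D_s^-$ is empty, its logarithmic term is omitted.

Let $H=I-\mathbf 1\mathbf 1^\top/M$. Linear CKA (Kornblith et al., 2019) is the cosine of the angle between $H\Sigma H$ and $H\Sigma'H$. RSA (Kriegeskorte et al., 2008) is the Pearson correlation between the entries of $\Sigma$ and $\Sigma'$ above the diagonal.

**Notation for batch composition.** Write $\kappa=e^{2/\tau}$. Given integers $m\ge1$ and $1\le h<B$, call a slot *regular* if at most $m$ slots share its sample and at most $h$ share its class, counting the slot itself. Conditionally on its content, a slot is irregular with probability at most
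$$\beta:=\frac{(B/N)^m}{m!}+\frac{(B/C)^h}{h!},$$
by a union bound. A batch is *regular* if all its slots are.

## 4 Theory

### 4.1 Coupling in Similarity Space at All Times

**Similarity dynamics.** Fix a nonempty closed convex set $\mathcal K\subseteq[-1,1]^{V\times V}$, a common initialization $\Sigma_0\in\mathcal K$, and deterministic step sizes $\eta_t\ge0$. The two runs use the same batches:
$$\Sigma_{t+1}^\circ=\Pi_{\mathcal K}\bigl(\Sigma_t^\circ-\eta_t\nabla\bar\ell_t^{\,\circ}(\Sigma_t^\circ)\bigr),\qquad\circ\in\{\rm CL,NSCL\}.\tag{2}$$
Put $\Delta_t=\Sigma_t^{\rm CL}-\Sigma_t^{\rm NSCL}$, so that $\|\Delta_t\|_F/M$ is the root-mean-square gap.

In this subsection $\mathcal K$ is the whole box, and $\Pi_{\mathcal K}$ clips each entry. LMG write (2) without a projection and assume that the entries lie in $[-1,1]$. As long as that assumption holds, their iterates coincide with ours.

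**Theorem 1 (Horizon-free coupling).** *Let $\tau\in(0,1]$ and $\delta\in(0,1)$. Let $m$ be the least positive integer with $(B/N)^m/m!\le\delta B^{-6}$, and suppose $\eta_t\le\tau^2B/m$ for all $t$. For every $\Sigma_0$, with probability at least $1-\delta$,*
$$\sup_{T\ge0}\frac{\|\Delta_T\|_F}{M}\le c\left[\frac1{\sqrt C}+\tau\log\Bigl(1+\frac{m\,e^{2/\tau}}B\Bigr)+\frac{\log(1/\delta)}B\right],\tag{3}$$
*where $c$ is an absolute constant.*

Prop. 1 in App. B gives a version with explicit constants for all $\tau>0$.

The integer $m$ accounts for samples drawn more than once in a batch. If $B\le N^{1-\zeta}$ with $\zeta>0$ and $\delta\ge1/N$, then $m\le\lceil7/\zeta\rceil$. For $N=1.28\times10^6$, $B=1024$ and $\delta=0.01$ we have $m=6$, so steps up to $1.7$ are allowed even at $\tau=0.1$.

**Theorem 2 (Matching lower bound).** *Let $\tau\in(0,1]$, $N\ge2C$ and $\delta\in(0,1)$. Take one view per sample and $\Sigma_0=\mathbf 1\mathbf 1^\top$. For every sufficiently small constant step size $\eta>0$, with probability at least $1-\delta$,*
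$$\sup_{T\ge0}\frac{\|\Delta_T\|_F}{M}\ge\max\left\{\frac1{\sqrt C},\ \frac\tau3\log\Bigl(1+\frac{e^{2/\tau}}{2B}\Bigr)\right\}.$$

For $B\le N^{1-\zeta}$, the two theorems agree up to a factor depending only on $\zeta$ and $\delta$. They separate two causes of drift.

First, the labels cost $C^{-1/2}$. This is the order obtained by changing only the same-class entries, even though same-class keys can carry almost all of the softmax mass at low temperature.

Second, the positive in the CL denominator costs $\tau\log(1+\kappa/B)$. This term tends to zero exactly when $B\to\infty$ and $\liminf\tau\log B\ge2$. For $B=1024$ it is about $0.007$, $0.026$ and $1.3$ at $\tau=1$, $0.5$ and $0.1$. For DCL, where all views of the anchor's own sample leave the denominator, the same proof gives the temperature-free bound $c\,[C^{-1/2}+\log(e/\delta)/B]$.

**Consequences for CKA and RSA.** Let $\sigma_{D,T}$ be the empirical standard deviation of the entries of $\Sigma_T^{\rm CL}$ above the diagonal.

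**Corollary 1 (CKA and RSA lower bounds).** *Let $\mathcal E$ be the right side of (3), and put $\rho_T=M\mathcal E/\|H\Sigma_T^{\rm CL}H\|_F$ and $r_T=2\mathcal E/\sigma_{D,T}$. On the event of Thm. 1, for all $T$,*
$$\mathrm{CKA}_T\ge\sqrt{1-\rho_T^2}\quad\text{if }\rho_T<1,\qquad\mathrm{RSA}_T\ge\sqrt{1-r_T^2}\quad\text{if }r_T<1.$$

The corresponding bounds of LMG have the form $(1-\rho)/(1+\rho)$. The normalization by $\|H\Sigma_T^{\rm CL}H\|_F$ cannot be dropped: in the example of Thm. 2, CKA eventually equals $\sqrt{(C-1)/(N-1)}$.

**Proof idea.** The rows of $\Sigma$ evolve separately, and each update preserves order and does not expand $\ell_1$ distances (Lem. 1). We charge every discrepancy to the downward motion of some entry. Since an entry can fall by at most $2$, the total charge does not depend on the horizon.

There are three charges. The anchor's own views, and same-class keys already near $-1$, add a bounded amount to the denominator, and a potential function controls their effect (Lem. 2). Any other same-class key that takes gradient away from the negatives falls by at least as much as it takes (Lem. 3). Finally, irregular batches account for a tiny share of the total motion in expectation (Lem. 4), which avoids a union bound over time.

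### 4.2 Finite Horizons and General Constraints

For short runs, a bound that starts from zero is more informative. The next result allows any $\mathcal K$. One example is the set of positive semidefinite matrices with unit diagonal, for which every iterate is the cosine-similarity matrix of an embedding.

**Theorem 3 (Finite-horizon coupling).** *Fix $\tau>0$, $\delta\in(0,1)$, $T$, $m$, $h$, any $\mathcal K$ and any step sizes. Put $S_2=\sum_{t<T}\eta_t^2$ and*
$$\mu=\frac\kappa\tau\left(\frac1N\sqrt{\frac{2h}{B-h}}+\frac1{B\sqrt N}\right),\qquad\sigma=\frac m\tau\sqrt{\frac{2\kappa}{B(B-h)}}.$$

*(a) If the first $T$ batches are regular, then $\max_{t\le T}\|\Delta_t\|_F\le\sigma S_1$.*

*(b) With probability at least $1-\delta-TB\beta$,*
$$\max_{t\le T}\|\Delta_t\|_F\le2\mu S_1+4\sigma\sqrt{S_2\log(e/\delta)}.$$

*If all $\eta_t\le\tau^2B/m$, then $\sigma$ may be multiplied by $\min\{1,\kappa h/B\}^{1/2}$ in both parts.*

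The proof of (1) works on the event $h\le\theta B$ and treats anchors as distinct, which corresponds to $m=1$. For $h\le\theta B$, the bound in (a) is at most $m/\sqrt{\kappa\log(TB/\delta)}$ times the right side of (1) *with its exponential deleted*. In (b), the coefficient of $S_1$ also decays with the dataset size.

As an example, take $N=1.28\times10^6$, $C=1000$, $B=1024$, $\tau=0.5$, $\eta_t=1.2$ and $T=125{,}000$, which is 100 epochs. The exponential in (1) exceeds $10^{127}$. With $m=3$, $h=14$ and $\delta=0.005$, part (b) gives $\|\Delta_T\|_F\le270$ with probability at least $0.98$.

## 5 Conclusions, Limitations and Future Work

**Conclusions.** Under similarity descent, the CL–NSCL gap saturates. Its worst-case size is $C^{-1/2}+\tau\log(1+e^{2/\tau}/B)$, and only the first term is caused by the labels.

**Limitations.** Like (1), Thms. 1–3 concern descent on similarities, and we prove nothing about SGD on nonlinear networks. Thm. 1 needs a step-size threshold and uses entrywise clipping, which does not preserve symmetry or positive semidefiniteness. Thm. 2 is proved for small steps. We have not optimized constants and do not claim that Thms. 3 and 4 are tight.

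**Future directions.** It remains open whether Thm. 1 holds for descent over Gram matrices. There we have Thm. 3 and the time-averaged bound of App. A.

## A Parameter-Space Coupling

Let $w\mapsto\Sigma(w)$ be affine and $L$-Lipschitz from the Euclidean norm to the Frobenius norm. Let $\mathcal W$ be a closed convex set with $\Sigma(\mathcal W)\subseteq[-1,1]^{V\times V}$. This covers Gram matrices and linearizations of a network's similarity map. Run projected SGD on $w$ for both losses, from a common point and with shared batches. Put $\Delta_t=\Sigma(w_t^{\rm CL})-\Sigma(w_t^{\rm NSCL})$.

**Theorem 4.** *Suppose anchors are uniform on $V$, $B\ge3$, and the step size is a constant $0<\eta\le\tau^2B/(mL^2)$. Let $\Gamma=\log(1+\kappa h/(B-h))$. For each $T\ge1$, with probability at least $1-\delta-TB\beta$,*
$$\|w_T^{\rm CL}-w_T^{\rm NSCL}\|^2\le2\eta T\Gamma,\qquad\frac1T\sum_{t<T}\frac{\|H\Delta_tH\|_F^2}{M^2}\le20\kappa\tau^2\Gamma+\frac{40\log(1/\delta)}T.$$

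The proof is in App. B.6.

## B Technical Tools and Proofs

### B.1 Notation and basic softmax facts

Inequalities, products and scalar functions of vectors are taken coordinatewise. A superscript $+$ denotes the next iterate, and $(\cdot)_+$ is the positive part.

Let $F(u)=\log\sum_kn_ke^{u_k}$, with weights $n_k\ge0$ not all zero. Its gradient $q$ is a probability vector, and its Hessian is $\mathrm{Diag}(q)-qq^\top\succeq0$. The absolute row sums of the Hessian are $2q_k(1-q_k)\le\frac12$, so $F$ is convex and $\frac12$-smooth.

For any convex $L$-smooth $F$, write $D_F(u,v)=F(u)-F(v)-\langle\nabla F(v),u-v\rangle$. Then (Nesterov, 2004, Thm. 2.1.5)
$$D_F(u,v)\ge\frac{\|\nabla F(u)-\nabla F(v)\|^2}{2L},\qquad\langle\nabla F(u)-\nabla F(v),u-v\rangle\ge\frac{\|\nabla F(u)-\nabla F(v)\|^2}{L}.\tag{4}$$

### B.2 The dynamics of one row

Let $\mathcal K$ be the box, and fix $m,h$ with $\eta_t\le\tau^2B/m$. Rescale entries by $\Sigma\mapsto(\Sigma+1)/\tau$. They then lie in $[0,R]$, where $R=2/\tau$ and $e^R=\kappa$. The rescaled step size is $\gamma=\eta_t/(\tau^2B)\le1/m$. The *weight* of a key is the exponential of its rescaled entry.

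Fix a row $i\in V$. Let $Q$ be the set of views whose label differs from that of $i$. Let $P$ be the set of views of the *other* samples in the class of $i$. Entries in $P\cup Q$ are never positives for row $i$, so they never increase. Let $x_t,y_t\in[0,R]^Q$ be the CL and NSCL rows restricted to $Q$.

At a given step, let $n_k$ count the occurrences of $k\in Q$ in the batch, and put
$$|n|=\sum_kn_k,\qquad Z(u)=\sum_kn_ke^{u_k},\qquad g=\gamma\cdot\#\{s:a_s=i\}.$$
The step is *active* if $i$ is an anchor and $n\ne0$. Other steps change neither $x$ nor $y$. For an active step and $\epsilon\ge0$, define
$$\Phi^\epsilon(u)=\Bigl(u-g\,\frac{ne^u}{Z(u)+\epsilon|n|}\Bigr)_+.$$
If $W_s\ge Z(x)$ denotes the total weight of the CL keys of slot $s$, then
$$y^+=\Phi^0(y),\qquad x^+=\Bigl(x-\gamma\sum_{s:a_s=i}\frac{ne^x}{W_s}\Bigr)_+\ge\Phi^0(x).\tag{5}$$

**Lemma 1 (Order and $\ell_1$ contraction).** *If $g\le1$, then $\Phi^\epsilon$ preserves order on $\mathbb R^Q$, with or without the positive part. Moreover, $\|(\Phi^\epsilon(u)-\Phi^\epsilon(v))_+\|_1\le\|(u-v)_+\|_1$.*

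*Proof.* Let $p=ne^u/(Z(u)+\epsilon|n|)$. Before clipping, the Jacobian is $I-g(\mathrm{Diag}(p)-pp^\top)$. Its entries are nonnegative, and its column sums are $1-gp_k(1-\sum_jp_j)\le1$. Its average $J$ over the segment from $v$ to $u$ has the same two properties. The unclipped images differ by $J(u-v)\le J(u-v)_+$, which gives both claims before clipping. Clipping preserves them, because $(a_+-b_+)_+\le(a-b)_+$. ∎

**Lemma 2 (A constant in the denominator).** *Let $u_0=v_0\ge0$, $u_{t+1}=\Phi_t^\epsilon(u_t)$ and $v_{t+1}=\Phi_t^0(v_t)$, for arbitrary nonzero count vectors and arbitrary $g_t\in[0,1]$. Then for all $t$,*
$$\|(u_t-v_t)_+\|_2\le8\sqrt{|Q|}\,\log(1+\epsilon).$$

*Proof.* First let $\epsilon\le1$. At a given step put $F=\log Z$ and $q=\nabla F$, and define
$$\Psi(u)=u-\epsilon e^{-u},\qquad z=\log(e^u+\epsilon),\qquad f=(\Psi(u)-v-\epsilon)_+,$$
$$\omega_k=(z_k-\Psi(u_k))\,\mathbf 1\{u_k>0\},\qquad z'=z-\omega-f.$$
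Then $0\le\omega_k\le2\epsilon e^{-u_k}$. Our potential is $\|f\|_2^2$, which starts at zero.

*One step.* We claim that $v+\epsilon\ge z'$. If $u_k>0$, then $z_k'=\Psi(u_k)-f_k\le v_k+\epsilon$. If $u_k=0$, then $z_k'\le\log(1+\epsilon)\le v_k+\epsilon$. Adding a constant to all coordinates does not change $q$, so Lem. 1 gives
$$v^++\epsilon\ge(v+\epsilon)-g\,q(v+\epsilon)\ge z'-g\,q(z').\tag{6}$$

Suppose $u_k^+>0$. Then $u_k>0$ and coordinate $k$ is not clipped. Since $Z(z)=Z(u)+\epsilon|n|$,
$$\Psi'(u_k)(u_k-u_k^+)=(1+\epsilon e^{-u_k})\,\frac{g\,n_ke^{u_k}}{Z(z)}=g\,q_k(z).\tag{7}$$
By concavity of $\Psi$, we get $\Psi(u_k^+)\le z_k-\omega_k-g\,q_k(z)$. Subtracting (6) yields $f_k^+\le(f_k-gA_k)_+$, where $A=q(z)-q(z')$. If instead $u_k^+=0$, then $f_k^+=0$. Hence $\|f^+\|_2\le\|f-gA\|_2$.

Since $f=(z-\omega)-z'$, expanding the definition of $D_F$ gives the three-point identity
$$\langle A,f\rangle=D_F(z-\omega,z')+D_F(z',z)-D_F(z-\omega,z).$$
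The first term is nonnegative, and $D_F(z',z)\ge\|A\|_2^2$ by (4). For the last term, use $\log a\le a-1$ and $e^{-a}-1+a\le a^2/2$ for $a\ge0$:
$$D_F(z-\omega,z)=\log\sum_kq_k(z)e^{-\omega_k}+\sum_kq_k(z)\omega_k\le\frac12\sum_kq_k(z)\omega_k^2.$$
Expanding $\|f-gA\|_2^2$ and using $g^2\le2g$, we obtain
$$\|f^+\|_2^2\le\|f\|_2^2+\sum_kg\,q_k(z)\,\omega_k^2.\tag{8}$$

*Summing over time.* Fix $k$. At a step with $u_k^+>0$, identity (7) and $\Psi'\le2$ give
$$g\,q_k(z)\,\omega_k^2\le8\epsilon^2e^{-2u_k}(u_k-u_k^+)\le8\epsilon^2\int_{u_k^+}^{u_k}e^{-2a}\,da.$$
These steps contribute at most $4\epsilon^2$ in total, because $u_k$ is nonincreasing and nonnegative. At most one step has $u_k>0=u_k^+$, and it contributes at most $4\epsilon^2$. Steps with $u_k=0$ contribute nothing.

Thus (8) gives $\|f_t\|_2^2\le8\epsilon^2|Q|$ for all $t$. Since $u-v\le f+2\epsilon$,
$$\|(u_t-v_t)_+\|_2\le5\epsilon\sqrt{|Q|}\le8\sqrt{|Q|}\log(1+\epsilon).$$

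*The case $\epsilon>1$.* Let $\hat u_t$ be the sequence with parameter $1$. Directly from the definition, $\Phi^\epsilon(\hat u+\log\epsilon)\le\Phi^1(\hat u)+\log\epsilon$. Lem. 1 and induction give $u_t\le\hat u_t+\log\epsilon$. Therefore $\|(u_t-v_t)_+\|_2\le(5+\log\epsilon)\sqrt{|Q|}$. Finally, $5+\log\epsilon\le8\log(2\sqrt\epsilon)\le8\log(1+\epsilon)$. ∎

Call an active step *good* if the slots with anchor $i$ are regular, and *bad* otherwise. At a good step, $g\le1$ and $|n|\ge2(B-h)$. Set
$$\epsilon=\frac{m\kappa+eh}{B-h}.$$
Let $u_t,v_t$ start at $x_0=y_0$, move by $\Phi^\epsilon$ and $\Phi^0$ respectively at good steps, and stay fixed otherwise. Lem. 2 applies to this pair.

**Lemma 3 (Same-class keys have a finite budget).** *For all $t$, $\|(x_t-u_t)_+\|_1\le R|P|$.*

*Proof.* At a step that is not good, $x$ does not increase and $u$ is fixed. Consider a good step. Call a key in $P$ *high* if its rescaled CL entry exceeds $1$, and let $Y$ be the total weight of the high keys.

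The other same-class keys are of two kinds. At most $2m$ belong to the anchor's sample, and each has weight at most $\kappa$. At most $2h$ lie in $P$ and have weight at most $e$. Hence $W_s\le Z(x)+\epsilon|n|+Y$, and (5) gives
$$\|(x^+-\Phi^\epsilon(x))_+\|_1\le\gamma\sum_{s:a_s=i}Z(x)\Bigl(\frac1{Z(x)+\epsilon|n|}-\frac1{W_s}\Bigr)_+\le\gamma\sum_{s:a_s=i}\frac Y{W_s}.$$

A high entry falls by at most $g\le1$, so it is not clipped. The right side is therefore exactly the total decrease of the high entries. By Lem. 1, $\|(x-u)_+\|_1$ grows by at most this amount. Over the whole run, the entries in $P$ decrease by at most $R|P|$ in total. ∎

**Lemma 4 (Irregular batches).** *There is a random variable $\Xi_i$ with $\mathbb E\,\Xi_i\le8B^4\beta RM$ such that, for all $t$,*
$$\|(v_t-y_t)_+\|_1\le\Xi_i,\qquad\|(y_t-x_t)_+\|_1\le\Xi_i.$$
*If no step is bad, then $\Xi_i=0$.*

*Proof.* At an active step put $y^*=\max\{y_k:n_k>0\}$ and $\chi_t=\min\{\gamma,y^*\}$. At other steps put $\chi_t=0$. Define $\Xi_i=2B\sum_{t\text{ bad}}\chi_t$.

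*The two inequalities.* At a good step neither norm increases, by Lem. 1 and (5). At a bad step, $(v_k-y_k)_+$ grows by at most $y_k-y_k^+$, and $(y_k-x_k)_+$ grows by at most $\min\{y_k,x_k-x_k^+\}$. In both cases at most $2B$ coordinates grow, each by at most $y^*$, and the total growth is at most $g\le B\gamma$. So each norm grows by at most $2B\chi_t$.

*The total budget.* At an active step, a key attaining $y^*$ has NSCL softmax mass at least $1/(2B)$. Its entry falls by at least $\chi_t/(2B)$. Thus, for every batch sequence,
$$\sum_t\chi_t\le2BRM.\tag{9}$$

*The share of bad steps.* Condition on the past, and write $\mathbb E_t$ for the conditional expectation. Let $\phi$ be the mean of $\min\{\gamma,\max(y_a,y_b)\}$ for one slot $(a,b)$ conditioned to lie outside the class of $i$.

Reveal which slots lie in the class of $i$, together with their contents. This determines whether the step is active and whether it is bad. The unrevealed slots are i.i.d. If the step is active, there are between $1$ and $B$ of them, and $\chi_t$ is the maximum of that many nonnegative variables of mean $\phi$. Its conditional mean therefore lies in $[\phi,B\phi]$.

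Let $\pi=\mathbb P(a_1=i)$. The step is active with probability at least $\pi(1-1/C)\ge\pi/2$. It is bad with probability at most $B\pi\beta$. Hence
$$\mathbb E_t[\chi_t\mathbf 1\{t\text{ bad}\}]\le B^2\phi\pi\beta\le2B^2\beta\,\mathbb E_t[\chi_t].$$
Taking expectations, summing over $t$ and applying (9) gives $\mathbb E\,\Xi_i\le2B\cdot2B^2\beta\cdot2BRM$. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

**Proposition 1 (Explicit form).** *Let $\mathcal K$ be the box, $\tau>0$, $m\ge1$, $1\le h<B$ and $\eta_t\le\tau^2B/m$. With probability at least $1-\delta$,*
$$\sup_T\frac{\|\Delta_T\|_F}M\le\sqrt{\frac8C}+8\tau\log\Bigl(1+\frac{m\kappa+eh}{B-h}\Bigr)+8B^2\sqrt{\frac\beta\delta}.$$
*For any sequence of regular batches, the bound holds deterministically without its last term.*

*Proof.* In row $i$, on the columns in $Q$,
$$|x-y|\le(x-u)_++(u-v)_++d,\qquad d:=(v-y)_++(y-x)_+.$$
We multiply by $\tau$ to undo the rescaling, and bound the three resulting matrices.

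Since $(x-u)_+\le R$, Lem. 3 gives $\tau^2\|(x-u)_+\|_2^2\le4M/C$. The at most $M/C$ columns outside $Q$ contribute at most another $4M/C$ to the squared norm of the row. Over all rows, these two parts together have Frobenius norm at most $M\sqrt{8/C}$.

By Lem. 2, the terms $\tau(u-v)_+$ have Frobenius norm at most $8\tau M\log(1+\epsilon)$.

Finally, $d\le(R-y)+y=R$, so Lem. 4 gives $\|d\|_2^2\le2R\,\Xi_i$ at all times. The variable $2\tau^2R\sum_i\Xi_i$ has mean at most $64B^4\beta M^2$. Markov's inequality and the triangle inequality finish the proof. ∎

*Proof of Theorem 1.* Take $h=\lceil8+8B/\sqrt C+\log(1/\delta)\rceil$. By concavity of the logarithm,
$$\tau\log(1+m\kappa/B)\ge(\tau/B)\log(1+\kappa)\ge2/B.$$
So $1/B$ and $h/B$ are at most a constant times the bracket in (3). If $h>B/2$, the trivial bound $\|\Delta_T\|_F/M\le2$ proves the claim.

Otherwise apply Prop. 1. From $h!\ge(h/e)^h$ and $e^2\le8$,
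$$\frac{(B/C)^h}{h!}\le(e\sqrt C)^{-h}\le\delta\bigl(\sqrt C\,e^{B/\sqrt C}\bigr)^{-8}\le\delta B^{-8}.$$
Thus $\beta\le2\delta B^{-6}$, and the last term in Prop. 1 is at most $12/B$. The logarithm there is at most $2\log(1+m\kappa/B)+2eh/B$. Since $\tau\le1$, (3) follows. ∎

For DCL, no key belongs to the anchor's sample. Lem. 3 then holds with $\epsilon=eh/(B-h)$, and the same choice of $h$ gives the bound stated after Thm. 2.

*Proof of Corollary 1.* Suppose $a\ne0$ and $\|b-a\|\le\rho\|a\|$ with $\rho<1$. Then $b\ne0$ and
$$2\langle a,b\rangle\ge(1-\rho^2)\|a\|^2+\|b\|^2\ge2\sqrt{1-\rho^2}\,\|a\|\|b\|.$$
For CKA, apply this to the centered matrices, using $\|H\Delta_TH\|_F\le M\mathcal E$. For RSA, apply it to the centered vectors of entries above the diagonal. Their difference has norm at most $M\mathcal E$, and the CL vector has norm $\binom M2^{1/2}\sigma_{D,T}\ge M\sigma_{D,T}/2$. ∎

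### B.4 Proof of Theorem 2

Here $M=N$ and $a_s=b_s$. In both runs the diagonal entries have nonpositive gradient, so they stay at $1$. Off-diagonal entries never increase.

*The class term.* Whenever an off-diagonal entry occurs in a denominator, its rescaled value falls by at least $\gamma/(2B\kappa)$ or reaches $0$. Almost surely, every pair of samples shares a batch infinitely often. Let $\Lambda$ be the indicator matrix of equal labels. After finitely many steps,
$$\Sigma^{\rm CL}=2I-\mathbf 1\mathbf 1^\top,\qquad\Sigma^{\rm NSCL}=2\Lambda-\mathbf 1\mathbf 1^\top.$$
Then $\|\Delta\|_F^2=4N(N/C-1)\ge2N^2/C$. The centered matrices are positive multiples of nested orthogonal projections of ranks $N-1$ and $C-1$. This also gives the CKA value quoted after Cor. 1.

*The small-step limit.* Work in rescaled units, hold the diagonal at $R$, and temporarily remove the clipping at $0$. Each run has the form $X_{t+1}=X_t-\gamma U(X_t,\mathcal B_t)$, where $\mathcal B_t$ is the batch and $U$ is bounded and Lipschitz in $X$. Let $X(\cdot)$ solve $\dot X=-\mathbb E\,U(X,\mathcal B)$ from the same starting point.

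Over $O(1/\gamma)$ steps, the accumulated noise is a martingale with second moment $O(\gamma)$, and the accumulated discretization error is $O(\gamma)$. By Doob's and Grönwall's inequalities, $\max_t\|X_t-X(\gamma t)\|\to0$ in probability over any such range as $\gamma\to0$.

*The temperature term.* By symmetry, all off-diagonal entries of the CL solution share one value $x\le R$. All different-class entries of the NSCL solution share one value $y$. A given row is the anchor of $B/N$ slots on average.

In NSCL, such a slot has a negative with probability at least $1-1/C$. It then spreads unit mass over $N(1-1/C)$ columns. So $-\dot y\ge B/N^2$.

In CL, the denominator is at least $\kappa+(2B-2)e^x$. A given off-diagonal column occurs $(2B-2)/N$ times among the keys on average. With $\epsilon=\kappa/(2B-2)$, this gives
$$-\dot x\le\frac B{N^2}\cdot\frac1{1+\epsilon e^{-x}}.$$
Hence $x-\epsilon e^{-x}-y$ is nondecreasing. At the finite time when $y$ reaches $0$,
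$$x\ge\epsilon(e^{-x}-e^{-R})\ge0.$$

We claim that $x\ge\frac12\log(1+\epsilon)$ at this time. If $x\ge R-1$, then $x\ge R/2\ge\frac12\log(1+\epsilon)$, because $R\ge2$ and $1+\epsilon\le\kappa$. Otherwise $xe^x\ge\epsilon(1-e^{-1})\ge\epsilon/2$, and so $e^{2x}-1\ge2xe^x\ge\epsilon$.

Slightly earlier, $y>0$ and $x-y\ge0.49\log(1+\epsilon)$. Up to that time both solutions stay away from $0$. With probability tending to one, the clipping at $0$ is therefore inactive and the discrete runs track the solutions. At least half of all entries are different-class entries. Since $0.49/\sqrt2>1/3$ and $\epsilon\ge\kappa/(2B)$, undoing the rescaling proves the theorem. ∎

### B.5 Proof of Theorem 3

Let $\sigma_0$ be the displayed value of $\sigma$. Put $\alpha=\min\{1,\kappa h/B\}$ and $\lambda=\kappa/(2(B-h))$.

*Gradient gaps on a regular batch.* For one slot, view the CL softmax $p$ and the NSCL softmax $q$ as distributions on the $2B-1$ key positions. At any matrices in the box, all their coordinates lie in $[0,\lambda]$. Thus $\|p-q\|_2^2\le\lambda\|p-q\|_1\le2\lambda$.

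If both are evaluated at the same matrix, then $q$ is $p$ conditioned on the negatives. In that case $\|p-q\|_1$ is twice the same-class mass of $p$, as in LMG, and so it is at most $2\alpha$.

The difference of the batch gradients is the sum over slots of $(p-q)/(\tau B)$, with each coordinate placed at its anchor–key entry. Each matrix entry receives at most $2m^2$ terms. By Cauchy–Schwarz, for $\Sigma,\Sigma'$ in the box,
$$\|\nabla\bar\ell^{\rm CL}(\Sigma)-\nabla\bar\ell^{\rm NSCL}(\Sigma')\|_F\le\sigma_0,\qquad\|\nabla\bar\ell^{\rm CL}(\Sigma)-\nabla\bar\ell^{\rm NSCL}(\Sigma)\|_F\le\sigma_0\sqrt\alpha.\tag{10}$$

*The mean gap.* Let $\xi_t=\nabla\bar\ell_t^{\rm CL}(\Sigma_t^{\rm NSCL})-\nabla\bar\ell_t^{\rm NSCL}(\Sigma_t^{\rm NSCL})$ if batch $t$ is regular, and $\xi_t=0$ otherwise. By exchangeability, $\tau\,\mathbb E_t\xi_t$ is the expected placement of $p-q$ for slot $1$, restricted to regular batches.

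The position $b_1$ contributes at most $(\kappa/B)\,\mathbb P(a_1=i,b_1=k)$ to entry $(i,k)$. These probabilities sum to $1$ and are at most $1/N$. So this part has norm at most $\kappa/(B\sqrt N)$.

Every other key is independent of $a_1$ and equals a given view with probability at most $1/N$. These positions contribute entries of size at most $2B\lambda/N^2$, with absolute sum at most $2\alpha$. So this part has squared norm at most $4B\lambda\alpha/N^2\le2\kappa^2h/((B-h)N^2)$. Altogether, $\|\mathbb E_t\xi_t\|_F\le\mu$.

*The recursion.* Let $A_t=\nabla\bar\ell_t^{\rm CL}(\Sigma_t^{\rm CL})-\nabla\bar\ell_t^{\rm CL}(\Sigma_t^{\rm NSCL})$. On a regular batch, nonexpansiveness of $\Pi_{\mathcal K}$ gives $\|\Delta_{t+1}\|_F\le\|\Delta_t-\eta_t(A_t+\xi_t)\|_F$.

For arbitrary steps, use $\langle\Delta_t,A_t\rangle\ge0$ and $\|A_t+\xi_t\|_F\le\sigma_0$. For $\eta_t\le\tau^2B/m$, note that the batch loss is $m/(2\tau^2B)$-smooth, since each row anchors at most $m$ slots. Then (4) gives $\langle\Delta_t,A_t\rangle\ge\eta_t\|A_t\|_F^2$, and (10) gives $\|\xi_t\|_F\le\sigma_0\sqrt\alpha$. In both cases, with the corresponding $\sigma$, we have $\|\xi_t\|_F\le\sigma$ and
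$$\|\Delta_{t+1}\|_F\le\|\Delta_t\|_F+\eta_t\sigma,\qquad\|\Delta_{t+1}\|_F^2\le\|\Delta_t\|_F^2-2\eta_t\langle\Delta_t,\xi_t\rangle+2\eta_t^2\sigma^2.\tag{11}$$
The first inequality proves (a).

*Concentration.* Let $r$ be the bound in (b), and put $X_t=-\eta_t\langle\Delta_t,\xi_t\rangle\mathbf 1\{\|\Delta_t\|_F\le r\}$. Then $|X_t|\le\eta_tr\sigma$ and $\mathbb E_tX_t\le\eta_tr\mu$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta$, every partial sum of $X_0,\dots,X_{T-1}$ is at most $r\mu S_1+r\sigma\sqrt{2S_2\log(1/\delta)}$. All $T$ batches are regular with probability at least $1-TB\beta$.

Suppose both events hold and $\|\Delta_t\|_F$ first exceeds $r$ at some $t\le T$. Summing (11) gives
$$r^2<2r\mu S_1+2r\sigma\sqrt{2S_2\log(1/\delta)}+2\sigma^2S_2.$$
This is impossible, because $r\ge2\mu S_1+2\sigma\sqrt{2S_2\log(1/\delta)}+\sigma\sqrt{2S_2}$. ∎

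### B.6 Proof of Theorem 4

Consider a regular batch, and let $G=\nabla\bar\ell^{\rm CL}(\Sigma^{\rm CL})-\nabla\bar\ell^{\rm NSCL}(\Sigma^{\rm NSCL})$. The parameter difference $d=w^{\rm CL}-w^{\rm NSCL}$ satisfies
$$\|d^+\|^2\le\|d\|^2-2\eta\langle G,\Delta\rangle+\eta^2L^2\|G\|_F^2.$$

For slot $s$, let $p_s$ be the CL softmax at $\Sigma^{\rm CL}$. Let $p_s'$ and $q_s'$ be the CL and NSCL softmaxes at $\Sigma^{\rm NSCL}$. On the keys, $\Delta(a_s,\cdot)/\tau$ equals $\log p_s-\log p_s'$ plus a constant. Hence
$$\langle G,\Delta\rangle=\frac1B\sum_s\bigl[\mathrm{KL}(p_s\|p_s')+\mathrm{KL}(q_s'\|p_s)-\mathrm{KL}(q_s'\|p_s')\bigr].$$
The last divergence is minus the logarithm of the mass that $p_s'$ gives to negatives, so it is at most $\Gamma$. By Cauchy–Schwarz and Pinsker's inequality,
$$\|G\|_F^2\le\frac m{\tau^2B^2}\sum_s\|p_s-q_s'\|_1^2\le\frac{2m}{\tau^2B^2}\sum_s\mathrm{KL}(q_s'\|p_s).$$
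The step-size condition lets the middle divergence absorb the quadratic term. If all $T$ batches are regular, summing over time gives
$$\|d_T\|^2+\frac{2\eta}B\sum_{t<T}\sum_s\mathrm{KL}(p_s\|p_s')\le2\eta T\Gamma.\tag{12}$$
This proves the first claim.

Let $X_t\in[0,4]$ be the average over slots of the variance of $\Delta_t(a_s,\cdot)$ under the uniform law on $D_s$. The divergence $\mathrm{KL}(p_s\|p_s')$ is a Bregman divergence of log-sum-exp. Along the segment joining the two logit vectors, every softmax coordinate is at least $1/(\kappa(2B-1))$. By Taylor's formula, the divergence is at least the uniform variance divided by $2\kappa\tau^2$. So (12) gives $\sum_tX_t\le2\kappa\tau^2T\Gamma$.

The keys of a slot include $B-1$ independent uniform anchors. Keeping only their squared deviations,
$$\mathbb E_tX_t\ge\frac{B-2}{2B-1}\cdot\frac{\|\Delta_tH\|_F^2}{M^2}\ge\frac{\|H\Delta_tH\|_F^2}{5M^2}.$$
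Finally, $e^{-a}\le1-a/2$ on $[0,1]$, so $\exp\sum_t(\mathbb E_tX_t/8-X_t/4)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_t\mathbb E_tX_t\le2\sum_tX_t+8\log(1/\delta).$$
Combining the last three estimates proves the second claim. ∎
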